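\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\kh}{\widehat{\kappa}}
\newcommand{\zrg}{Z^{\rm RG}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{On Deterministic Estimation of Clock and Potts Partition Functions at All Temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
We prove that tensor renormalization, applied to the dual normal factor graph (NFG), is a deterministic fully polynomial-time approximation scheme for the partition function of the two-dimensional $q$-state clock model on the torus, for every $q$ divisible by four and at every temperature. This includes the massless Kosterlitz--Thouless phase. The same holds for the Potts model with any $q$, critical point included, and for the XY model. The proof has two parts. For every model whose primal and dual NFGs are both non-negative, we bound the error of tensor renormalization in terms of the finite-size correction to the free energy. We then show that this correction is bounded for the models above. For the clock model, the second part rests on Fourier duality and an inequality for double covers.
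\end{abstract}

\section{Introduction}

Computing the partition function $Z=\sum_x e^{-\beta E(x)}$ of a lattice model is a basic task in statistical physics and information theory. We consider nearest-neighbor models with spins in $\Z_q$ on the $L\times L$ torus, and ask for an estimate of $Z$ with relative error $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$. A deterministic algorithm of this kind is called an FPTAS.

Our starting point is the work of Al-Bashabsheh and Mao \cite{AM}. Explaining an observation of Molkaraie and Loeliger \cite{ML}, they show for the Potts model that sampling the primal NFG is efficient at high temperature, and sampling its Fourier dual at low temperature. They also show that the dual NFG of the clock model is non-negative, and suggest that duality should help for every model with this property. Their guarantees need $\beta$ to tend to $0$ or $\infty$ with $L$. This leaves open whether duality can lead to an efficient estimator at \emph{all} temperatures.

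The clock model is a hard test of this question. For large $q$, and conjecturally for all $q\ge5$, correlations decay only polynomially on a whole interval of temperatures \cite{EPS,FS}. Passing to the dual is not expected to lead out of this Kosterlitz--Thouless phase. We know of no earlier polynomial-time approximation scheme for the clock model in this phase, even a randomized one.

More is known for the Potts model. On the square lattice, cluster dynamics mix rapidly away from criticality \cite{Ull}, and at criticality for $q=3$ \cite{GL}. All temperatures can be handled when $q$ is large \cite{BCHPT}. Chen and Liu \cite{CL} recently gave a randomized scheme for a range of six-vertex models, which includes the one associated with $q=4$. The limiting free energy can be approximated deterministically at every non-critical temperature \cite{ABMP}.

In practice, such models are often treated by tensor renormalization \cite{LN,Xie}, which repeatedly merges nodes of the NFG and truncates the edge alphabets to a fixed size $\chi$. Rigorous analyses of this method concern neighborhoods of non-critical fixed points \cite{KR,EKR}. Entanglement arguments suggest that a polynomial $\chi$ suffices to represent a critical system \cite{VC}, but they do not show that the algorithm finds such a representation.

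In this paper we show that a simple form of tensor renormalization has relative error at most
\[
L^{C(q)}\chi^{-1/4}\qquad\text{for all }\beta>0,
\]
for the clock model with $4\mid q$ and for the Potts model with any $q$ (Theorem~\ref{thm:main}). It is therefore an FPTAS, with an exponent that does not depend on the temperature. The proof uses neither decay of correlations nor knowledge of the phase diagram. We do not settle the clock model for the remaining $q\ge5$.

Section~\ref{sec:prelim} describes the model, its dual NFG and the estimator. Section~\ref{sec:conv} bounds the error of the estimator by the finite-size correction, for the whole class of models. Section~\ref{sec:fs} bounds that correction for the clock and Potts models. Section~\ref{sec:conclude} extends the result to the XY model.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model}

Let $\zeta:=e^{2\pi i/q}$. Let $\kappa:\Z_q\to(0,\infty)$ be an even function whose Fourier transform $\kh(y):=\sum_x\kappa(x)\zeta^{-xy}$ is non-negative. For a graph $G=(V,E)$, put
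\[
Z(G):=\sum_{x\in\Z_q^V}\ \prod_{uv\in E}\kappa(x_u-x_v).
\]
The \emph{Potts model} has $\kappa(0)=e^\beta$ and $\kappa(x)=e^{-\beta}$ for $x\neq0$. The \emph{clock model} has $\kappa(x)=e^{\beta\cos(2\pi x/q)}$. Both have $\kh\ge0$ for $\beta>0$ \cite{AM}.

Write $Z_{m,n}$ for the partition function of the $m\times n$ torus, and $Z_L:=Z_{L,L}$. Since $\kappa>0$, the limit $f:=\lim L^{-2}\log Z_L$ exists. Since $\kh\ge0$, the row transfer matrix is positive semidefinite, so $Z_{m,2n}\le Z_{m,n}^2$. Iterating this in both directions gives the first of the bounds
\begin{equation}\label{eq:lower}
Z_L\ge e^{fL^2},\qquad e^f\ge\kappa(0)^2 ,
\end{equation}
and a constant configuration gives the second. Also $\kappa(0)=\max\kappa$. The \emph{finite-size correction} is
\[
s(\kappa):=\sup_{L=4,8,16,\dots}\big(\log Z_L-fL^2\big)\in[0,\infty].
\]
At a critical point, conformal field theory predicts that such corrections are governed by the central charge \cite{BCN}.

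\subsection{The Dual NFG}

A \emph{tensor} is a real function $B(l,r,u,d)$ of four variables with finite alphabets, called its left, right, upper and lower \emph{legs}. A \emph{$K\times K$ network} is an NFG on the $K\times K$ torus with a tensor at each vertex. Its \emph{value} is the sum, over all edge variables, of the product of the tensors.

We write $\|\cdot\|$ for the Euclidean norm of a tensor, and $\|\cdot\|_{\op}$ and $\|\cdot\|_{(p)}$ for the operator and Schatten norms of a matrix. By Cauchy--Schwarz, $\|\cdot\|$ is submultiplicative when two tensors are contracted along all their common legs.

Expanding each $\kappa$ in characters shows that $Z_L$ is the value of the $L\times L$ network in which every tensor is
\[
B_\kappa(l,r,u,d):=\tfrac1q\sqrt{\kh(l)\kh(r)\kh(u)\kh(d)}\;[\,l+u=r+d\,].
\]
This is the dual NFG of \cite{AM}, with each $\kh$ shared between its two neighboring parity checks. By (\ref{eq:lower}),
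\begin{equation}\label{eq:base}
\|B_\kappa\|^2=q\sum_x\kappa(x)^4\le q^2e^{2f}.
\end{equation}

\subsection{Estimating Partition Function by Renormalization}

Fix an integer $\chi\ge1$. Given a $K_0\times K_0$ network, where $K_0\ge4$ is a power of two, repeat the following round until the network is $4\times4$.
\begin{enumerate}
\item \emph{Merge.} Contract each $2\times2$ block into one tensor, and fuse parallel legs.
\item \emph{Truncate.} For each edge, view the tensor to its left (or above it) as a matrix with rows indexed by that edge. Let the columns of $U$ be its $\chi$ leading left singular vectors, or a full basis if the alphabet is smaller. When all the matrices $U$ have been found, insert $UU^T$ on each edge and absorb one factor into each endpoint.
\end{enumerate}
Then output the exact value of the $4\times4$ network. This is the higher-order tensor renormalization of Xie et al.\ \cite{Xie}, with both directions merged at once.

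For $L\ge4$, let $K_0$ be the largest power of two not exceeding $L$. Divide the columns of the dual NFG into $K_0$ consecutive groups of size one or two, do the same with the rows, and contract the resulting blocks. We denote by $\zrg_L(\chi)$ the output of the procedure on this network. For $\chi\ge q^2$, it is computed with $O(L^2)$ matrix operations of size $\chi^{O(1)}$.

\section{Convergence Behaviour of the Estimator}\label{sec:conv}

There are two difficulties. An early truncation error might be amplified in later rounds, and it might spoil the decay of later singular values. We deal with both by tracking quantities that truncation cannot increase.

The \emph{mirror images} of a tensor $B$ are obtained by exchanging $l$ with $r$, or $u$ with $d$, or both. For $K\in\{4,8,16,\dots\}$, the \emph{mirror network} of $B$ is the $K\times K$ network generated from $B$ by successive reflections, so that every edge joins two copies of the same leg. Its value is $\tr(R^TR)^{K/2}=\|R\|_{(K)}^K$, where $R$ is one row of the network, viewed as a matrix from its upper to its lower legs. We write this value as $\nu_K(B)^{K^2}$. Mirror images have the same $\nu_K$.

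Part (a) below is the chessboard estimate of \cite{FILS}, stated for tensors. Part (c) is in the spirit of the weak regularity lemma of Frieze and Kannan \cite{FK}.

\begin{lemma}\label{lem:nu}
(a) The value of a $K\times K$ network with tensors $B_{ij}$ is at most $\prod_{i,j}\nu_K(B_{ij})$ in absolute value.

(b) We have $\nu_{2K}(B)\le\nu_K(B)$. Applying a matrix of operator norm at most one to a leg does not increase $\nu_K$.

(c) If $B$ is viewed as a matrix with rows indexed by one leg, then $\nu_4(B)^2\le\|B\|_{\op}\|B\|$.
\end{lemma}

\begin{proof}
(a) Let $R_1,\dots,R_K$ be the rows. By H\"older's inequality, $|\tr(R_K\cdots R_1)|\le\prod_i\|R_i\|_{(K)}$. Now $\|R_i\|_{(K)}^K$ is the value of the network whose rows alternate between row $i$ and its reflection. The $j$th column $C_j$ of that network has $\|C_j\|_{(K)}=\nu_K(B_{ij})^K$. H\"older's inequality for the columns gives $\|R_i\|_{(K)}\le\prod_j\nu_K(B_{ij})$.

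(b) Apply $\|\cdot\|_{(2K)}\le\|\cdot\|_{(K)}$ to a row and then to a column. For the second claim, a matrix applied to a leg multiplies a row or a column by its $K$th tensor power.

(c) In the $4\times4$ mirror network, contract the eight edges that carry the chosen leg. This leaves eight copies of $B^TB$, each of norm at most $\|B\|_{\op}\|B\|$, and no edge joins a copy to itself. Hence $\nu_4(B)^{16}\le(\|B\|_{\op}\|B\|)^8$.
\end{proof}

For $S\ge0$, call $B$ \emph{$S$-bounded} if $\nu_K(B)^{K^2}\le e^S$ for all $K\in\{4,8,\dots\}$.

A \emph{corner} $c$ is a choice of one horizontal and one vertical leg. Let $B^c$ be the tensor obtained by merging $B$ with its three mirror images, arranged so that the legs in $c$ point outward. Define
\[
\Gamma(B):=\max_c\|B^c\|^2\le\|B\|^8 .
\]

\begin{lemma}\label{lem:corner}
(a) Applying a matrix of operator norm at most one to a leg does not increase $\Gamma$.

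(b) Let $B$ be obtained by merging four $S$-bounded tensors $B_{ij}$ with $\Gamma(B_{ij})\le\Gamma_0$. Then $B$ is $S$-bounded, $\|B\|^2\le\Gamma_0$, and $\Gamma(B)\le e^{3S/4}\Gamma_0$.
\end{lemma}

\begin{proof}
(a) Take $c=\{l,u\}$; the other corners are alike. We have $\|B^c\|^2=\|X\|_{(4)}^4$, where
\[
X_{(r,r'),(d,d')}:=\sum_{l,u}B(l,r,u,d)B(l,r',u,d').
\]
A matrix applied to $r$ or $d$ multiplies $X$ by its tensor square. A matrix applied to $l$ or $u$ acts on the outer legs of $B^c$. Neither increases $\|B^c\|$.

(b) The $K\times K$ mirror network of $B$ is a $2K\times2K$ network of mirror images of the $B_{ij}$. So $B$ is $S$-bounded by Lemma~\ref{lem:nu}(a).

Form the matrix $X$ for each $B_{ij}$, using the corner that points out of the block. Then $\|B\|^2$ is the trace of a product of these four matrices or their transposes. It is at most $\Gamma_0$ by H\"older's inequality.

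For the last claim, label the tensors so that $B_{11}$ lies at the corner $c$. Then $B^c$ is a $4\times4$ array whose rows, and likewise columns, have types $1,2,\bar2,\bar1$, where a bar denotes reflection. To compute $\|B^c\|^2$, join two copies of this array along all outer legs. The two copies of row $i$ form a ring of eight tensors. Let $R_i$ be its matrix from upper to lower legs, and let $e$ be the indicator that the upper legs of the two copies agree. Then
\[
\|B^c\|^2=\|R_2R_1e\|^2\le\|R_2\|_{\op}^2\,\|R_1e\|^2 .
\]
Here $\|R_2\|_{\op}^8\le\tr(R_2^TR_2)^4$. This trace is the value of an $8\times8$ network of $S$-bounded tensors, so it is at most $e^S$. The factor $\|R_1e\|^2$ is the squared norm of the array with its two middle rows deleted.

Delete the two middle columns in the same way. The rings now have four tensors, so the fourth power of their operator norm is at most $e^S$. What remains is $B_{11}^c$. Thus $\|B^c\|^2\le e^{S/4}e^{S/2}\Gamma_0$.
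\end{proof}

\begin{proposition}\label{prop:network}
Suppose that all tensors of a $K_0\times K_0$ network are $S$-bounded and have norm at most $H$. Then the output of the procedure differs from the value of the network by at most $H^4e^SK_0^{2+S}\chi^{-1/4}$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:nu}(b) and~\ref{lem:corner}, every tensor produced is $S$-bounded, and $\Gamma\le H^8e^{3Sj/4}$ after $j$ rounds. Since $e^{3/8}<2$, every merged tensor $B$ has $\|B\|\le H^4K_0^S$.

Consider the truncation of a merged $K\times K$ network. Its effect on the value is that of replacing each $B$ by $P_rP_dB$, where $P_r$ and $P_d$ are the matrices $UU^T$ on the right and lower legs. We have
\[
B-P_rP_dB=(I-P_r)B+P_r(I-P_d)B .
\]
The squared singular values of $B$ sum to $\|B\|^2$. Hence, for either leg,
\begin{equation}\label{eq:svd}
\|(I-UU^T)B\|_{\op}\le\|B\|/\sqrt{\chi}.
\end{equation}
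By Lemma~\ref{lem:nu}(b,c), both terms in the difference above have $\nu_K\le\|B\|\chi^{-1/4}$.

Replace the tensors one at a time. The change in value is then a sum of the values of $2K^2$ networks. Each contains one such term, and its other tensors are $S$-bounded. By Lemma~\ref{lem:nu}(a), the change is at most $2K^2e^SH^4K_0^S\chi^{-1/4}$. Finally, the sum of $2K^2$ over $K=K_0/2,K_0/4,\dots$ is less than $K_0^2$.
\end{proof}

\begin{proposition}\label{prop:error}
If $s(\kappa)\le s$, then for all $L\ge4$,
\[
\Big|\frac{\zrg_L(\chi)}{Z_L}-1\Big|\le q^{16}L^2(eL)^{4s}\,\chi^{-1/4}.
\]
\end{proposition}

\begin{proof}
Rescaling does not change singular vectors, so for the analysis we replace $B_\kappa$ by $e^{-f}B_\kappa$. By (\ref{eq:lower}), the network then has value at least one. By (\ref{eq:base}), an initial block of size $a\times b$, with $a,b\le2$, has norm at most $q^4$.

In the mirror network of this block, the parity checks read $\tau(l-r)+\sigma(u-d)=0$, where the sign $\sigma$ depends only on the column and $\tau$ only on the row. Since $\kh$ is even, these signs can be absorbed into the edge variables. The mirror network therefore has value
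\[
Z_{Ka,Kb}\,e^{-fK^2ab}\le\big(Z_Ke^{-fK^2}\big)^{ab}\le e^{4s}.
\]
Apply Proposition~\ref{prop:network} with $H=q^4$ and $S=4s$.
\end{proof}

We remark that finite precision causes no difficulty, assuming that the values of $\kh$ can be computed efficiently. Round the entries of $B_\kappa$ down to dyadic numbers, with relative error at most $\varepsilon/L^2$. They are non-negative, so the hypotheses of Proposition~\ref{prop:network} persist, and $Z_L$ changes by a fraction at most $\varepsilon$. The proof uses only two properties of $U$, namely $\|U\|_{\op}\le1$ and (\ref{eq:svd}). Exact singular vectors satisfy (\ref{eq:svd}) with $\chi+1$ in place of $\chi$. Hence an approximate decomposition suffices, slightly shrunk and rounded to $O(\log\chi)$ bits. All other steps can be done exactly. Bit lengths grow by a constant factor in each of the $O(\log L)$ rounds, so they stay polynomial.

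\section{Finite-Size Corrections}\label{sec:fs}

We now bound $s(\kappa)$ uniformly in $\beta$, by comparing a torus with its double cover.

\subsection{Double Covers and Crossings}

Identify $\Z^2$ with $\Z[i]$. For $j\ge4$, let $w:=(1+i)^j$, $\Lambda_j:=w\Z[i]$ and $M_j:=\Z^2/\Lambda_j$. The torus $M_j$ has $2^j$ vertices and inherits all symmetries of $\Z^2$, and $M_{2m}$ is the $2^m\times2^m$ torus. The lattice $\Lambda_{j+1}$ is the kernel of the sign
\[
t(aw+biw):=(-1)^{a+b}
\]
on $\Lambda_j$, so $M_{j+1}$ is a double cover of $M_j$.

\begin{lemma}\label{lem:double}
If $Z(M_{j+1})\ge c\,Z(M_j)^2$ for all $j\ge j_0$, then $\log Z(M_j)-2^jf\le\log(1/c)$ for all $j\ge j_0$.
\end{lemma}

\begin{proof}
The numbers $a_j:=\log Z(M_j)-2^jf-\log(1/c)$ satisfy $a_{j+1}\ge2a_j$. Since $a_j=o(2^j)$ along even $j$, none of them is positive.
\end{proof}

We take $j_0=12$. Smaller tori have $\log Z(M_j)-2^jf\le2^{12}\log q$ by (\ref{eq:lower}).

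Fix $j\ge12$, and put $M:=M_j$, $\Lambda:=\Lambda_j$, $n:=2^{\lfloor j/2\rfloor}$ and $k:=n/64$. A \emph{net rectangle} is a translate of $[-3k,3k]\times[-k,k]$ or $[-k,k]\times[-3k,3k]$ by a vector in $2k\Z^2$. There are at most $2^{12}$ of them modulo $\Lambda$. A \emph{crossing} is a path in a rectangle that joins its two short sides. Crossings of a horizontal and a vertical net rectangle meet if the centers are equal or adjacent in $2k\Z^2$. So any choice of one crossing in each net rectangle gives a connected set.

We view a bond percolation on $M$ as a periodic percolation on $\Z^2$. It has an \emph{open net} if every net rectangle has an open crossing. It has a \emph{dual net} if every net rectangle, shifted by $(\frac12,\frac12)$, has a crossing by duals of closed edges.

We use the following theorem of K\"ohler-Schindler and Tassion \cite[Theorem~1]{KST}. There is an increasing homeomorphism $\Psi$ of $[0,1]$ with this property. If a positively associated bond percolation on $\Z^2$ is invariant under all lattice symmetries, and joins the long sides of a $6k\times2k$ rectangle with probability $p$, then it joins the short sides with probability at least $\Psi(p)$.

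\begin{lemma}\label{lem:net}
Consider a positively associated, symmetry-invariant bond percolation on $M$, and let $0<\delta<1$. Either each net rectangle has an open crossing with probability at least $1-\delta$, or there is a dual net with probability at least $\Psi(\delta)^{4096}$.
\end{lemma}

\begin{proof}
If the first alternative fails, a dual path joins the long sides of a shifted rectangle with probability at least $\delta$. The dual percolation is also invariant and positively associated. Apply the quoted theorem to it, and intersect the resulting crossing events.
\end{proof}

\subsection{The Clock Model}

Throughout this subsection $4\mid q$. We identify $x\in\Z_q$ with the angle $2\pi x/q$. Given a graph $G$ with edge signs $t_e=\pm1$, let
\[
Z^t(G):=\sum_\theta\prod_{e=uv}e^{\beta\cos(\theta_u-t_e\theta_v)} .
\]
Let $G_t$ be the double cover of $G$ whose two sheets are exchanged along the negative edges. The proof of the next inequality uses Ginibre's duplicated variables \cite{Gin}, expanded in two different coordinate frames.

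\begin{lemma}\label{lem:swap}
For every signed graph, $Z(G_t)\ge Z^t(G)^2$.
\end{lemma}

\begin{proof}
Both sides are sums over pairs $(\theta,\theta')$ of configurations on $G$. Substitute $\theta=\alpha+\phi$ and $\theta'=\alpha-\phi$. Let $A_0$ be the set of multiples of $2\pi/q$ on the circle, and $A_1:=A_0+\pi/q$. At each vertex, the substitution is a two-to-one map from $A_0^2\cup A_1^2$ onto $A_0^2$.

In $Z(G_t)$, the edge $e=uv$ contributes
\[
\exp\big(2\beta\cos(\alpha_u-\alpha_v)\cos(\phi_u-t_e\phi_v)\big).
\]
In $Z^t(G)^2$ it contributes the same expression with $\alpha_u-t_e\alpha_v$ in place of $\alpha_u-\alpha_v$. For $b\in\{0,1\}^V$ and $m\in\Z_{\ge0}^E$, put
\[
h_t(b,m):=\sum_{\alpha\in\prod_vA_{b_v}}\ \prod_{e=uv}\cos^{m_e}(\alpha_u-t_e\alpha_v),
\]
and let $h_+$ be this sum with all signs positive. Expanding the exponentials gives
\[
Z(G_t)-Z^t(G)^2=2^{-|V|}\sum_{b,m}(h_+-h_t)\,h_t\prod_e\frac{(2\beta)^{m_e}}{m_e!}.
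\]
It suffices to show that $0\le h_t\le h_+$.

First write $\cos(\alpha_u-t_e\alpha_v)=c_uc_v+t_es_us_v$, with $c=\cos\alpha$ and $s=\sin\alpha$. Each of $A_0,A_1$ is invariant under changing the sign of $c$ or of $s$. So every monomial in $c,s$ has a non-negative sum over either set. Thus $h_+$ expands into non-negative terms, and $h_t$ into the same terms with signs. Hence $h_t\le h_+$.

Next use $c'=\cos(\alpha+\frac\pi4)$ and $s'=\sin(\alpha+\frac\pi4)$, for which
\begin{align*}
\cos(\alpha_u-\alpha_v)&=c'_uc'_v+s'_us'_v,\\
\cos(\alpha_u+\alpha_v)&=c'_us'_v+s'_uc'_v .
\end{align*}
The sign changes of $c'$ and $s'$ are the maps $\alpha\mapsto\pm\frac\pi2-\alpha$. They preserve $A_0$ and $A_1$ because $4\mid q$. In these coordinates all terms of $h_t$ are non-negative.
\end{proof}

It remains to compare $Z^t$ with $Z$ on the torus $M$. We describe twisted boundary conditions by configurations $\theta$ on $\Z^2$, weighted by the product of $\kappa$ over one edge from each $\Lambda$-orbit.
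\begin{itemize}
\item $Z^-$ is the total weight of those with $\theta(z+\lambda)=t(\lambda)\theta(z)$ for all $\lambda\in\Lambda$.
\item For $a,b\in\Z_q$, $Z^{a,b}$ is the total weight of those with $\theta(z+w)=\theta(z)+a$ and $\theta(z+iw)=\theta(z)+b$.
\end{itemize}
Fix a fundamental domain. An edge $e$ of $M$ then joins some $u$ to $v+\lambda_e$, with $u,v$ in the domain. For the signs $t_e:=t(\lambda_e)$, the double cover is $M_{j+1}$, and $Z^t(M)=Z^-$.

\begin{lemma}\label{lem:dual}
$\displaystyle Z^-\ge\frac1{2q}\sum_{a,b=0}^{q-1}\cos\Big(\frac{\pi(a-b)}2\Big)Z^{a,b}$.
\end{lemma}

\begin{proof}
Define $\widehat Z^-$ and $\widehat Z^{a,b}$ in the same way for the dual model, which has spins $\eta$ on the faces and edge weight $\kh$. Let $N:=2^j$.

By Fourier expansion, $Z^-=q^{-N}\sum_y\prod_e\kh(y_e)$. Here $y$ runs over the divergence-free $\Z_q$-flows on $\Z^2$ with $y(e+\lambda)=t(\lambda)y(e)$. Each $\eta$ counted by $\widehat Z^-$ gives such a flow, by taking differences across edges. Two such $\eta$ give the same flow only if they differ by a constant equal to its own negative. Hence
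\begin{equation}\label{eq:d1}
Z^-\ge\tfrac12q^{-N}\widehat Z^- .
\end{equation}

Every periodic divergence-free flow arises from exactly $q$ functions $\eta$, which have the same increments $a',b'$ along $w,iw$. The pairing of this flow with the gradient of a configuration counted by $Z^{a,b}$ is the intersection number $ab'-ba'$, up to an orientation convention. Therefore
\[
Z^{a,b}=q^{-N-1}\sum_{a',b'}\zeta^{ab'-ba'}\widehat Z^{a',b'} .
\]
Inverting, and taking real parts, we get
\begin{equation}\label{eq:d2}
\widehat Z^{q/4,q/4}=q^{N-1}\sum_{a,b}\cos\Big(\frac{\pi(a-b)}2\Big)Z^{a,b}.
\end{equation}
By (\ref{eq:d1}) and (\ref{eq:d2}), it suffices to prove $\widehat Z^{q/4,q/4}\le\widehat Z^-$.

Let $\mathcal K$ be the group of order four generated by the reflections $\eta\mapsto\pm\frac\pi2-\eta$. The set $D$ of spins in $[-\frac\pi4,\frac\pi4]$ is a fundamental domain for $\mathcal K$. Negation preserves $D$ and normalizes $\mathcal K$. For a character $\psi$ of $\mathcal K$, put
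\[
\Phi_\psi(\eta,\eta'):=\tfrac14\sum_{g\in\mathcal K}\psi(g)\,\kh(\eta-g\eta').
\]

We claim that $\Phi_\psi\ge0$ on $D\times D$. The matrix $\kh(\eta-\eta')$ equals $qe^{\beta P}$, where $P$ averages over the two neighbors on the cycle $\Z_q$. Consider the cone of functions $F$ with $F(g\eta)=\psi(g)F(\eta)$ and $F\ge0$ on $D$. Let $\xi\in D$ have a neighbor outside $D$. That neighbor is the reflection either of $\xi$ or of the other neighbor of $\xi$. In the first case its value is $\pm F(\xi)$. In the second case $\xi$ lies on the mirror, and either both neighbors have non-negative values or $F(\xi)=PF(\xi)=0$. So $I+P$ preserves the cone, and hence so does $e^{\beta P}$. For $\xi'\in D$, the function $\sum_g\psi(g)\mathbf 1_{\{g\xi'\}}$ lies in the cone. The claim follows.

In $\widehat Z^-$, a dual edge $e=uv$ has weight $\kh(\eta_u-t_e\eta_v)$. In $\widehat Z^{q/4,q/4}$ it has weight $\kh(\eta_u-\eta_v-m_e\frac\pi2)$, for an integer $m_e$ with $(-1)^{m_e}=t_e$. The latter equals $\kh(\eta_u-g_e(t_e\eta_v))$ for some $g_e\in\mathcal K$.

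Write $\eta_v=g_v\xi_v$, and sum over $g_v\in\mathcal K$ and $\xi_v\in D$, dividing by the order of the stabilizer of $\xi_v$. The weight of $e$ becomes
\[
\sum_\psi\psi(g_e)\,\psi(g_u)\,\psi(t_eg_vt_e)\,\Phi_\psi(\xi_u,t_e\xi_v).
\]
Expand the product over edges. The sum over each $g_v$ is the sum of a character of $\mathcal K$, so it is $0$ or $4$. Thus $\widehat Z^{q/4,q/4}$ is a sum of non-negative terms multiplied by signs $\prod_e\psi_e(g_e)$, and $\widehat Z^-$ is the same sum without the signs.
\end{proof}

We use Lemma~\ref{lem:dual} when the model is ordered, in the spirit of the duality between concentrated and uniform distributions discussed in \cite{AM}. The function $(a,b)\mapsto Z^{a,b}$ is then concentrated, and so the relevant Fourier coefficient is large.

\begin{proposition}\label{prop:clock}
For the clock model with $4\mid q$, $s(\kappa)$ is bounded by a constant that depends only on $q$.
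\end{proposition}

\begin{proof}
Write $Z=Z(M)$. By Lemmas~\ref{lem:double} and~\ref{lem:swap}, it suffices to show $Z^-\ge c(q)Z$.

Let $\xi_v\in[0,\frac\pi2]$ satisfy $\cos\xi_v=|\cos\theta_v|$, and give a random sign to a sine or cosine that vanishes. Given $\xi$, the signs of the cosines and of the sines form independent ferromagnetic Ising models. Their couplings are $J^c_{uv}=\beta\cos\xi_u\cos\xi_v$ and $J^s_{uv}=\beta\sin\xi_u\sin\xi_v$. Let $\omega$ be the random-cluster configuration of the second model, in the Edwards--Sokal coupling \cite{Gri}.

The percolation $\omega$ is symmetry-invariant. It is also positively associated, by an argument known for the XY model \cite{Cha,DF}, which we recall. The law of $\xi$ is proportional to a product of single-site factors times $\mathcal I(J^c)\mathcal I(J^s)$, where $\mathcal I$ is the Ising partition function. By Griffiths' inequalities, the first and second derivatives of $\log\mathcal I$ in the couplings are non-negative. All $J^s$ increase with $\xi$, all $J^c$ decrease, and both have non-negative mixed derivatives in $\xi_u,\xi_v$ for $u\ne v$. So the law of $\xi$ satisfies the FKG lattice condition. Given $\xi$, the law of $\omega$ is positively associated and stochastically increasing in $\xi$. Together these facts give positive association of $\omega$.

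Apply Lemma~\ref{lem:net} with $\delta:=(2^{13}q^4)^{-4}$.

\emph{Case 1: a dual net has probability at least $\Psi(\delta)^{4096}$.} Passing from $Z$ to $Z^-$ multiplies each $J^s_e$ by $t_e$. By the random-cluster expansion, $Z^-/Z$ is the probability that every open cycle has $\prod t_e=1$. A dual net makes every open cycle contractible. Hence $Z^-\ge\Psi(\delta)^{4096}Z$.

\emph{Case 2: each net rectangle has an open crossing with probability at least $1-\delta$.} Call a rectangle \emph{bad} if it has no crossing on which $\sin\theta$ is nonzero and of constant sign. Let $Z^{a,b}(R)$ be the part of $Z^{a,b}$ in which the net rectangle $R$ is bad. A rectangle with an open crossing is not bad, so $Z^{0,0}(R)\le\delta Z$. We claim that
\begin{equation}\label{eq:bad}
Z^{a,b}(R)\le\delta^{1/4}Z\qquad\text{for all }a,b .
\end{equation}

The twisted sums are translation invariant, so we may move $R$ into the interior of the square spanned by $w/2$ and $iw/2$. The lines $\R w$ and $\R w+iw/2$ are mirror lines of $\Z^2$, and no edge passes from one side of either line to the other. Fix the twist $a$. Let $W(x,y)$ be the weight of the strip between these lines, given spins $x$ and $y$ on them. Edges along the lines receive the square root of their weight. Let $W_R\le W$ be the part in which $R$ is bad. The next strip is the mirror image of this one, so
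\begin{align*}
Z^{a,b}(R)&=\sum_{x,y}W_R(x,y)\,W(x+b,y)\\
&\le\Big(\sum W_RW\Big)^{1/2}\Big(\sum W^2\Big)^{1/2}\\
&=\big(Z^{a,0}(R)\,Z^{a,0}\big)^{1/2}.
\end{align*}
The same argument in the other direction gives $Z^{a,0}(R)\le(Z^{0,0}(R)Z)^{1/2}$ and $Z^{a,0}\le Z$. This proves (\ref{eq:bad}).

Suppose that $a$ or $b$ is not divisible by four. It then generates a subgroup of $\Z_q$ containing $q/2$. So there is $\lambda\in\Lambda$ such that $\sin\theta(z+\lambda)=-\sin\theta(z)$ for every $\theta$ counted by $Z^{a,b}$. If no net rectangle were bad, all the constant-sign crossings would have the same sign, by connectedness. This is impossible, since translation by $\lambda$ reverses signs. As $\theta$ is $q\Lambda$-periodic, one of at most $2^{12}q^2$ fixed rectangles is bad. By (\ref{eq:bad}),
\[
Z^{a,b}\le2^{12}q^2\delta^{1/4}Z=Z/(2q^2).
\]
These terms contribute at least $-Z/2$ to the sum in Lemma~\ref{lem:dual}. The other terms are non-negative and include $Z^{0,0}=Z$. Hence $Z^-\ge Z/(4q)$.
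\end{proof}

\subsection{The Potts Model}

\begin{proposition}\label{prop:potts}
For the Potts model with any $q\ge2$, $s(\kappa)$ is bounded by a constant that depends only on $q$.
\end{proposition}

\begin{proof}
We use the random-cluster representation with $p=1-e^{-2\beta}$, together with its positive association, domain Markov property and comparison between boundary conditions \cite{Gri}. Let $\mu$ and $\tilde\mu$ be the random-cluster measures on $M$ and $M_{j+1}$. For an event $F$, let $Z(G;F)$ be $Z(G)$ times the probability of $F$.

Let $\ell:=\R(1+i)w$. Let $C$ be a straight or staircase cycle in $M$ that follows $\ell$. The double cover consists of two copies of $M$, cut along $C$ and glued crosswise. Let $A$ be the subgraph of $M$ induced by the vertices within distance $n/3$ of $\ell$. Distinct $\Lambda$-translates of $\ell$ are at least $n/\sqrt2$ apart. So $A$ is an annulus, and it lifts to two disjoint copies. Let $\mu_A^0$ and $\mu_A^1$ be the free and fully wired measures on $A$. For an event $F$ on $A$, let $\tilde F$ be the event that $F$ occurs in both copies.

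Follow the net rectangles along the two lines parallel to $\ell$ at distance $n/6$. Their crossings stay within distance $6k$ of these lines. So an open net contains an open cycle around $A$ on each side of $C$, at distance more than $4k$ from $\ell$. A dual net contains such dual cycles. By Lemma~\ref{lem:net} with $\delta=2^{-13}$, one of the two nets has probability at least an absolute constant $c_0>0$.

\emph{Dual net.} Let $F$ be the event that all edges touching $C$ are closed. Then $Z(M_{j+1};\tilde F)=Z(M;F)^2$, and $\tilde\mu(\tilde F)\le\mu_A^0(F)^2$ because $F$ is decreasing. Reveal the clusters of all vertices outside $A$. With probability at least $c_0$, they reach no edge touching $C$. The unexplored vertices then carry the free measure on a subgraph of $A$, so $\mu(F)\ge c_0\mu_A^0(F)$. Therefore
\[
\frac{Z(M_{j+1})}{Z(M)^2}=\frac{\mu(F)^2}{\tilde\mu(\tilde F)}\ge c_0^2 .
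\]

\emph{Open net.} Let $F$ be the event that all edges of $C$ are open. In the spin representation, keep only the terms in which the two lifts of $C$ have the same color. This gives $Z(M_{j+1};\tilde F)\ge Z(M;F)^2/q$. Since $F$ is increasing, $\tilde\mu(\tilde F)\le\mu_A^1(F)^2$.

With probability at least $c_0$, there is an open cycle around $A$ on each side of $C$. Condition on the two that are farthest from $C$, and on all edges beyond them. Between them we have the random-cluster measure with each cycle wired. Wiring the two cycles together changes probabilities by a factor of at most $q$, and gives a measure that dominates $\mu_A^1$. Hence $\mu(F)\ge c_0\mu_A^1(F)/q$, and $Z(M_{j+1})\ge c_0^2q^{-3}Z(M)^2$.

In both cases Lemma~\ref{lem:double} applies.
\end{proof}

Propositions~\ref{prop:error}, \ref{prop:clock} and~\ref{prop:potts} together give our main result.

\begin{theorem}\label{thm:main}
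Consider the clock model with $4\mid q$, or the Potts model with $q\ge2$. There is a constant $C(q)$ such that, for all $\beta>0$, $L\ge4$ and $\chi\ge1$,
\[
\big|\zrg_L(\chi)-Z_L\big|\le L^{C(q)}\chi^{-1/4}\,Z_L .
\]
In particular, the choice $\chi=\lceil L^{4C(q)}\varepsilon^{-4}\rceil$ gives an FPTAS for $Z_L$ at every temperature.
\end{theorem}

Taking for $L$ a power of two of order $\varepsilon^{-1/2}$ gives $f$ within $\pm\varepsilon$ in time polynomial in $1/\varepsilon$. Correlations of any order are also covered. Inserting $\prod_v\zeta^{m_vx_v}$ into $Z_L$ only shifts the parity checks. This preserves the bound (\ref{eq:base}), and multiplies the value of each mirror network by the expectation of a character. Proposition~\ref{prop:network} therefore gives the expectation of $\prod_v\zeta^{m_vx_v}$ within $\pm\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$.

\section{Concluding Remarks: Beyond Finite Alphabets}\label{sec:conclude}

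We have shown that a bounded finite-size correction makes tensor renormalization converge at a polynomial rate, and we have verified this condition at all temperatures for two families of models. The method also applies to the XY model. Here the spins range over the circle with its uniform probability measure, and $\kappa(\theta)=e^{\beta\cos\theta}$.

\begin{proposition}
For every fixed $\beta>0$, the XY model has $s(\kappa)\le\beta\pi^2/2$, and there is an FPTAS for $Z_L$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:swap} passes to the limit $q\to\infty$. The last part of the proof of Lemma~\ref{lem:dual} applies directly to the primal model. Indeed, with $\kappa$ in place of $\kh$, each $\Phi_\psi$ is a hyperbolic cosine or sine of $\beta c'_uc'_v$ times one of $\beta s'_us'_v$, and $c',s'\ge0$ on $D$. So $Z^-$ is at least the partition function twisted by the angle $\pi/2$ along both $w$ and $iw$.

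Subtract a linear function from $\theta$ to spread this twist over the edges, as in the Mermin--Wagner argument. The edge twists $\delta_e$ satisfy $\sum_e\delta_e^2=\pi^2/2$. Jensen's inequality and the symmetry $\theta\mapsto-\theta$ give
\[
Z^-/Z\ge e^{-\beta\sum_e(1-\cos\delta_e)}\ge e^{-\beta\pi^2/4}.
\]
Lemma~\ref{lem:double}, with $j_0=4$, gives the bound on $s(\kappa)$.

The dual NFG sums over integer flows, with Bessel weights $I_y(\beta)\ge0$ on the edges. The flows with value $y$ on an edge $e$ have total weight at most $I_y(\beta)Z(G-e)$, and $Z(G-e)\le Z(G)$ because $I_0(\beta)\ge1$. So restricting all edges to $|y|\le Y$, with $Y=O(\beta+\log(L/\varepsilon))$, changes $Z_L$ by a fraction at most $\varepsilon$. The restriction can only decrease the values of the mirror networks. The site tensor has norm at most $e^{2\beta}$, and $f\ge0$. The proof of Proposition~\ref{prop:error} now applies with $H=e^{8\beta}$.
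\end{proof}

The exponent $C(q)$ given by our proof is far too large for practical use, and our bounds on $s(\kappa)$ rely on the symmetries of the homogeneous torus. Divisibility of $q$ by four is used in Lemmas~\ref{lem:swap} and~\ref{lem:dual}. We conjecture that $s(\kappa)$ is finite for every positive $\kappa$ with $\kh\ge0$. By Proposition~\ref{prop:error}, this would give an FPTAS for every such model.

\end{document}
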